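# The Price of Rank in Stable Functional Tucker Reconstruction from Sparse Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Tucker models with RKHS factors impose smoothness and low rank on a field observed at a few fixed sensors. We determine, up to a power of $\log\log n$, how much the rank assumption is worth for stable reconstruction in two dimensions. Consider fields of Tucker rank $r$ in the unit ball of a tensor-product space of smoothness $\alpha>1/2$, and methods that amplify the root-mean-square measurement error by at most a fixed factor. For every placement of $n$ sensors and every such method, the worst-case $L^2$ error bound is at least of order $(\min\{r,\log n\}/n)^\alpha$. Counting parameters gives only $\log r$ in place of $r$. In particular, rank $\log n$ already forces the optimal rate of the whole ball, which has no rank constraint. Conversely, we prove that there are sensor sets on which rank-constrained least squares is stable and attains this rate up to a factor $(\log\log n)^{3\alpha}$, for all ranks at once. The results concern spatial reconstruction without a governing equation.

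## 1 Introduction

Many physical fields are measured only at a small number of fixed locations, and a model must supply the values elsewhere. Functional Tucker models do so by writing a frame as
$$u(x,y)=\sum_{p,q=1}^{r}G_{p,q}\,\phi_p(x)\chi_q(y),\tag{1}$$
with smooth factors and a small core. In PhysFTM, Liu et al. [1] take the factors from a reproducing kernel Hilbert space (RKHS) and fit the core to the sensor readings.

Their Theorem 1 assumes a tensor source condition, random sampling and sub-Gaussian noise. For $d$ modes it bounds the error by a truncation term plus a term of order $\sqrt{r^d/n}$. The resulting rate is slower than $n^{-1/2}$. When the readings are accurate, the field has low rank and the sensors are well placed, one expects much more. We ask how much more is possible.

Parameter counting suggests that rank is cheap. Inside a tensor-product smoothness ball, accuracy $N^{-\alpha}$ involves the frequency pairs with $m_1m_2\le N$. There are about $N\log N$ of them, and about $N\log r$ satisfy $m_1\le r$. This gives a lower bound of order $(\log(1+r)/n)^\alpha$ for $r\le\sqrt n$. It suggests that low rank keeps helping until $r$ is a power of $n$.

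For stable methods, this prediction is off by an exponential. Take as factors $r$ wavelets of successive scales around one point. At a given resolution they generate a space of dimension below $2N$. Fixed sensors must serve every position of that point, and we show that this takes order $rN$ sensors.

The paper makes three contributions.

1) We prove a lower bound of order $(\min\{r,\log n\}/n)^\alpha$ for every sensor set and every decoder with bounded noise amplification.

2) We prove an upper bound for planar fields that matches it up to $(\log\log n)^{3\alpha}$, with one sensor set for all ranks and all smoothness orders.

3) We deduce the sample complexity of stable planar reconstruction up to a $(\log\log)^3$ factor. At noise level $n^{-\alpha}$, we also obtain a lower bound polynomial in $\min\{r,\log n\}$ that needs no stability assumption.

## 2 Related Work

**Functional tensors and low-rank recovery.** Functional Tucker representations are developed in [1–3]. For rank-one functions in the uniform norm, Bachmayr, Dahmen, DeVore and Grasedyck [4] attain the univariate rate with adaptive queries, and Krieg and Rudolf [5] improve the dependence on the dimension. Eigel, Schneider and Trunschke [6] analyze least squares on low-rank sets under random sampling. We know of no earlier lower bound for the present class whose dependence on the rank goes beyond parameter counting.

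**Sampling under mixed smoothness.** Without a rank constraint, the optimal $L^2$ error from $n$ exact values on the bivariate mixed Sobolev ball has order $(\log n/n)^\alpha$. This was proved by Dolbeault, Krieg and Ullrich [7], and explicit algorithms were found recently [8, 9]. Our lower bound reaches this order at $r=\log n$. Dirksen and Ullrich [10] relate mixed Besov norms to block sparsity for general linear measurements. Our upper bound uses a norm of this kind with point values.

**Discretization and stability.** Temlyakov [11] showed that $O(N)$ points discretize all anisotropic boxes of $N$ trigonometric frequencies simultaneously; see [12] for later work. Lemma 1 below gives a family of spaces of dimension below $2N$ that needs order $N\log N$ points, even for a one-sided weighted inequality. Lower bounds that trade accuracy against stability are familiar from equispaced interpolation [13].

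**Tools for the upper bound.** We combine the $p$-norm perceptron [14], its use as a covering argument [15], the local lemma over connected supports as in Bilu and Linial [16], and a decomposition by amplitude as in Haviv and Regev [17]. A $\log\log$ factor also appears in $\varepsilon$-nets for rectangles [18]. The additional step here is a perceptron whose output splits into independently described connected pieces.

## 3 Limits of Stable Functional Tucker Reconstruction

### 3.1 Problem setup

**Factor spaces.** Fix $\alpha>1/2$. Let $\widetilde H^\alpha$ consist of the functions in $H^\alpha(\mathbb R)$ supported in $[0,1]$. Let $H$ be a real Hilbert space with continuous inclusions
$$\widetilde H^\alpha\subset H\subset H^\alpha[0,1],\tag{2}$$
and put $\mathcal H=H\otimes H$. The Matérn RKHS of order $\alpha-1/2$ is an example. The target class is
$$\mathcal U_r=\{u\in\mathcal H:\ \|u\|_{\mathcal H}\le1,\ u\text{ has the form (1)}\}.$$
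We allow $r=\infty$, which means the whole unit ball.

Throughout, $\|\cdot\|$ is the $L^2$ norm, $n\ge16$, and
$$\ell=\min\{r,\log n\}.$$
The positive constants $c,C$ depend only on $H$ and $\alpha$ unless stated otherwise.

**Sparse observations.** A method consists of sensors $X=(z_1,\dots,z_n)$ in $[0,1]^2$ and an arbitrary map $\mathcal D:\mathbb R^n\to L^2$. It receives $Y=u|_X+e$. We write $\|e\|_X^2=n^{-1}\sum_i e_i^2$, and use the same notation for the sensor values of a function.

A method has *accuracy* $\epsilon$ and *noise amplification* $\kappa$ if
$$\|\mathcal D(u|_X+e)-u\|\le\epsilon+\kappa\|e\|_X\qquad\text{for all }u\in\mathcal U_r,\ e\in\mathbb R^n.\tag{3}$$
Let $E_n(r,\kappa)$ be the infimum of such $\epsilon$ over all methods. Uniformity in $u$ reflects the fixed-sensor protocol, in which one layout serves every frame.

### 3.2 Reconstruction analysis

**Lower bound.** Every sensor set nearly misses some field of low rank. The proof is in Appendix A.

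**Theorem 1 (Price of rank).** *For every $r\ge1$, every $\kappa\ge1$ and every set $X$ of $n$ sensors, there is $w\in\mathcal U_r$ with*
$$\|w\|\ge c\Big(\frac{\ell}{\kappa^2n}\Big)^{\alpha},\qquad \|w\|_X\le\frac{\|w\|}{2\kappa}.$$
*Consequently, $E_n(r,\kappa)\ge\frac c2\big(\ell/(\kappa^2n)\big)^\alpha$.*

The bound also holds for adaptively placed sensors, for weighted root-mean-square errors, and in three or more dimensions.

**Corollary 1 (Fixed noise level).** *Every method, stable or not, has error at least $c\,n^{-\alpha}\ell^{\alpha/(2\alpha+1)}$ for some $u\in\mathcal U_r$ and some $e$ with $\|e\|_X\le n^{-\alpha}$.*

**Upper bound.** The exponent of $\ell$ in Theorem 1 cannot be raised. The proof is in Appendix B.

**Theorem 2 (Nearly optimal sensors).** *There is an absolute constant $\kappa_0\ge1$ and, for each $n$, a set $X$ of $n$ sensors independent of $r$ and $H$ with the following property. If $u\in\mathcal U_r$, $Y=u|_X+e$, and $\hat u$ minimizes $\|\hat u-Y\|_X$ over $\mathcal U_r$, then*
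$$\|\hat u-u\|\le C\Big(\frac{\ell\,(\log\log n)^3}{n}\Big)^{\alpha}+\kappa_0\|e\|_X .$$

Fix $\kappa\ge\kappa_0$. By the two theorems, a rank constraint improves on the order $(\log n/n)^\alpha$ when $r=o(\log n/(\log\log n)^3)$. It does not once $r$ is a fixed fraction of $\log n$.

**Corollary 2 (Sample complexity).** *Fix $\kappa\ge\kappa_0$. For small $\epsilon$, the least $n\ge16$ with $E_n(r,\kappa)\le\epsilon$ satisfies*
$$c\,\epsilon^{-1/\alpha}\min\{r,\log\tfrac1\epsilon\}\ \le\ n\ \le\ C\,\epsilon^{-1/\alpha}\min\{r,\log\tfrac1\epsilon\}\,(\log\log\tfrac1\epsilon)^3 ,$$
*uniformly in $r$. Here the constants may depend on $\kappa$.*

*Proof.* Theorem 1 gives $n\ge c\epsilon^{-1/\alpha}\ell$. Since $\ell\ge1$, this implies $\log n\ge c\log(1/\epsilon)$, and the lower bound follows. For the upper bound, substitute the stated value of $n$ into Theorem 2. ∎

### 3.3 Consequences for PhysFTM

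**The Matérn-3/2 source class.** Let $T$ be the integral operator of the Matérn-3/2 kernel on $[0,1]$ with Lebesgue measure. For two modes, the source condition of [1] describes a ball of $H\otimes H$ with $H=T^vL^2$.

The kernel is a multiple of the fundamental solution of $(\lambda^2-\partial^2)^2$ for some $\lambda>0$. Hence $T$ gains four derivatives, and it inverts a multiple of this operator on $\widetilde H^4$. This gives (2) with $\alpha=4v$ for integer $v$, and interpolation [22] gives it for all $v\ge1/2$.

For the example $v=2$ of [1], their two-mode rate is $n^{-11/26}$, whereas the stable accuracy is $(\ell/n)^8$ up to the $\log\log$ factor. These bounds concern different regimes. Theirs averages out random noise of fixed size, while (3) describes the error that remains when the noise is small.

**Random sensors.** For independent uniform sensors, the largest gap between first coordinates exceeds $\log n/(2n)$ with probability tending to one. A rank-one bump inside that gap gives worst-case error $c(\log n/n)^\alpha$, even with exact data. The gain in Theorem 2 therefore requires a designed layout.

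## 4 Conclusion

For stable worst-case reconstruction of planar fields, the number of sensors needed for a given accuracy is proportional to the Tucker rank, up to a $(\log\log)^3$ factor, until the rank reaches $\log n$. From then on, the lower bound has the order of the optimal error under smoothness alone.

The analysis has four limitations. First, the $\log\log$ gap remains, and we give no efficient algorithm for Theorem 2. Second, Theorem 1 weakens as $\kappa$ grows, so it does not settle unstable recovery from exact data. Third, in three or more dimensions we prove only the lower bound. Fourth, as in Theorem 1 of [1], no governing equation is used, and an equation linking several frames may supply further information.

## Appendix A. Analysis of the lower bound

We write $|\cdot|_2$ for the Euclidean norm. Dyadic intervals are half-open subintervals of $[0,1)$, and those of length $2^{-j}$ have *level* $j$.

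**Wavelet factors.** Fix an orthonormal Daubechies wavelet $\psi\in C^m$, with $m>\alpha$, supported in $[0,2^a]$ for an integer $a$. For $I=[i2^{-j},(i+1)2^{-j})$, set
$$\psi_I(x)=2^{(j+a)/2}\psi(2^{j+a}x-2^ai).$$
These functions are orthonormal, and $\psi_I$ vanishes outside $I$. The wavelet characterization of Sobolev norms [19, §9.2] and (2) give
$$\Big\|\sum_I b_I\psi_I\Big\|_H^2\le C\sum_I|I|^{-2\alpha}b_I^2 .\tag{4}$$

Fix $N=2^k$ and $1\le q\le k+1$. For $I$ of level less than $q$, define
$$W_I=\operatorname{span}\{\psi_I\otimes\psi_J:\ |I||J|=1/N\},\qquad F_I=\bigoplus_{I'\supseteq I}W_{I'} .$$
The spaces $W_I$ are mutually orthogonal and $\dim W_I=N|I|$, so $\dim F_I<2N$. Every $w\in F_I$ has the form $\sum_{I'\supseteq I}\psi_{I'}(x)g_{I'}(y)$, so its rank is at most $q$. Tensorizing (4) gives
$$\|w\|_{\mathcal H}\le CN^\alpha\|w\|\qquad(w\in F_I).\tag{5}$$

The $N$ basis functions belonging to the intervals $I$ of one level are nonzero on disjoint sets. With $C_0=4^a\|\psi\|_\infty^4\ge1$, it follows that
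$$\sum_{I\text{ of level }j}\ \sum_{|J|=1/(N|I|)}\psi_I(x)^2\psi_J(y)^2\le C_0N\quad\text{for all }x,y.\tag{6}$$

**Counting leverage.** Each sensor has leverage at most one in any space. The next lemma shows that stability makes every level use up a fixed amount of it.

**Lemma 1.** *Suppose that $\|w\|\le K\|w\|_X$ for all $w\in F_I$ and all $I$ of level less than $q$. Then $n\ge qN/(C_0K^2)$.*

*Proof.* Write $z_i=(x_i,y_i)$, and let $Sw=n^{-1/2}(w(z_i))_{i\le n}$, so that $|Sw|_2=\|w\|_X$. Let $\Pi_I$ be the orthogonal projection of $\mathbb R^n$ onto $SF_I$. Write $\hat I$ for the parent of $I$, with $F_{\hat I}=\{0\}$ and $\Pi_{\hat I}=0$ when $I=[0,1)$. Since $F_{\hat I}\subset F_I$, the difference
$$Q_I=\Pi_I-\Pi_{\hat I}$$
is an orthogonal projection.

Let $D_I$ be the coordinate projection onto the sensors with $x_i\in I$. For fixed $i$, the sum of $(Q_I)_{ii}$ over $I\ni x_i$ telescopes to a diagonal entry of a projection, which is at most one. Hence
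$$\sum_I\operatorname{tr}(D_IQ_I)=\sum_{i=1}^n\sum_{I\ni x_i}(Q_I)_{ii}\le n.\tag{7}$$

We now bound each term from below. Let $B_I$ be the matrix of $S$ on $W_I$ in its wavelet basis. It has full column rank by hypothesis. For $w\in W_I$, there is $w'\in F_{\hat I}$ with $Q_ISw=S(w-w')$. Since $w\perp w'$,
$$|Q_ISw|_2\ge K^{-1}\|w-w'\|\ge K^{-1}\|w\|.$$
Thus $B_I^\top Q_IB_I\succeq K^{-2}\mathrm{Id}$.

The columns of $B_I$ lie in the range of $D_I$, so $D_I\succeq B_I(B_I^\top B_I)^{-1}B_I^\top$. Therefore
$$\operatorname{tr}(D_IQ_I)\ge\operatorname{tr}\big((B_I^\top B_I)^{-1}B_I^\top Q_IB_I\big)\ge K^{-2}\operatorname{tr}\big((B_I^\top B_I)^{-1}\big).$$

On a fixed level, the matrices $B_I^\top B_I$ have $N$ eigenvalues in total, and by (6) their sum is at most $C_0N$. By Cauchy–Schwarz, their reciprocals sum to at least $N/C_0$. Each of the $q$ levels therefore contributes at least $N/(C_0K^2)$ to (7). ∎

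**Proof of Theorem 1.** Put $K=2\kappa$, and let $N=2^k$ be the least power of two exceeding $2C_0K^2n/\ell$. Then
$$\sqrt n\le n/\log n\le N\le4C_0K^2n/\ell.$$
Hence $q=\min\{r,k+1\}$ is at least $\ell/2$, and $qN>C_0K^2n$.

By Lemma 1, some $F_I$ contains a function $w$ with $\|w\|>2\kappa\|w\|_X$. Normalize it so that $\|w\|_{\mathcal H}=1$. Then $w\in\mathcal U_r$, and (5) gives $\|w\|\ge cN^{-\alpha}$, as required.

The fields $\pm w$ with errors $\mp w|_X$ both produce the data $Y=0$. One of them is at distance at least $\|w\|$ from $\mathcal D(0)$. Thus (3) gives $\|w\|\le\epsilon+\|w\|/2$, so $\epsilon\ge\|w\|/2$. ∎

**Extensions.** For a deterministic adaptive method, apply the argument to the sensors it chooses when all readings are zero. For nonnegative weights $\mu_i$ with sum one, replace $n^{-1/2}$ by $\sqrt{\mu_i}$ in the definition of $S$. In higher dimensions, project the sensors onto two coordinates and multiply $w$ by $\psi_{[0,1)}$ in each remaining variable. This changes all three norms by bounded factors, which are absorbed by enlarging $K$.

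**Proof of Corollary 1.** Apply Theorem 1 with $\kappa=\ell^{\alpha/(2\alpha+1)}$, for which $(\ell/\kappa^2)^\alpha=\kappa$. We may assume $c\le1$. Scale $w$ down until $\|w\|=c\kappa n^{-\alpha}$. Then $\|w\|_X\le n^{-\alpha}$, so both $\pm w$ are consistent with zero data. ∎

## Appendix B. Analysis of the upper bound

**A multiscale norm.** Let $M_j$ denote averaging over the dyadic intervals of level $j$. Put $P_0=M_0$ and $P_j=M_j-M_{j-1}$.

For $s\in\mathbb N_0^2$, write $|s|=s_1+s_2$. A *cell of shape $s$* is a product of dyadic intervals of levels $s_1$ and $s_2$. The Haar component $w_s=(P_{s_1}\otimes P_{s_2})w$ is constant on these cells. Define
$$\|w\|_{\mathcal B}=\sum_s2^{|s|/2}\|w_s\|.$$
The summand is the Euclidean norm of the vector of cell values of $w_s$. If $w$ is continuous and $\|w\|_{\mathcal B}<\infty$, then $\sum_sw_s$ converges absolutely to $w$ at every point of $[0,1)^2$.

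Theorem 2 follows from the next two statements.

**Lemma 2.** *If $w\in\mathcal H$ has rank at most $r$ and $N=2^h$ with $h\ge1$, then*
$$\|w\|_{\mathcal B}\le C\sqrt{N\min\{r,h\}}\,\big(\|w\|+N^{-\alpha}\|w\|_{\mathcal H}\big).$$

**Proposition 1.** *There is an absolute constant $C_1\ge1$ and, for each $n\ge16$, a set $X$ of $n$ sensors such that every continuous $w$ satisfies*
$$\|w\|\le C_1\|w\|_X+C_1\sqrt{\frac{(\log\log n)^3}{n}}\ \|w\|_{\mathcal B}.$$

**Proof of Theorem 2.** A minimizer exists, because the unit ball of $\mathcal H$ is weakly compact, point evaluations are continuous, and pointwise limits preserve the rank bound. The difference $w=\hat u-u$ has rank at most $2r$ and satisfies $\|w\|_{\mathcal H}\le2$ and $\|w\|_X\le2\|e\|_X$.

Let $N_*=c_1n/(\ell(\log\log n)^3)$ for a small constant $c_1\le1$. If $N_*<2$, the claim follows from $\|w\|\le C$. Otherwise, let $N=2^h$ be the largest power of two not exceeding $N_*$. Then $\min\{2r,h\}\le2\ell$. For small enough $c_1$, Proposition 1 and Lemma 2 give
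$$\|w\|\le2C_1\|e\|_X+\tfrac12\big(\|w\|+2N^{-\alpha}\big).$$
This proves the theorem with $\kappa_0=4C_1$. ∎

### B.1 Low rank controls the multiscale norm

**Proof of Lemma 2.** Fix $\gamma$ with $1/2<\gamma<\min\{1,\alpha\}$. For $\beta\in\{0,\gamma\}$, consider the Hilbert norm $[f]_\beta^2=\sum_j4^{\beta j}\|P_jf\|^2$. Its tensor square is $[w]_\beta^2=\sum_s4^{\beta|s|}\|w_s\|^2$, and $[w]_0=\|w\|$.

We first bound $[w]_\gamma$. For a univariate $f$,
$$\|P_{j+1}f\|^2\le\|f-M_jf\|^2\le2^j\iint_{|x-y|\le2^{-j}}|f(x)-f(y)|^2\,dx\,dy.$$
Multiplying by $4^{\gamma j}$ and summing produces at most a multiple of the squared Gagliardo seminorm. Hence $[f]_\gamma\le C\|f\|_{H^\gamma}$.

Choose a basis $(\varphi_m)$ that is orthonormal in $L^2$ and orthogonal in $H^\alpha[0,1]$, and write $\|\varphi_m\|_{H^\alpha}=\lambda_m^\alpha$. Since $H^\gamma=[L^2,H^\alpha]_{\gamma/\alpha}$ [22], tensorization gives
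$$[w]_\gamma^2\le C\sum_{m,m'}(\lambda_m\lambda_{m'})^{2\gamma}\langle w,\varphi_m\otimes\varphi_{m'}\rangle^2.$$
Apply $t^{2\gamma}\le1+t^{2\alpha}$ with $t=\lambda_m\lambda_{m'}/N$, and then (2). This yields
$$N^{-\gamma}[w]_\gamma\le C\big(\|w\|+N^{-\alpha}\|w\|_{\mathcal H}\big).\tag{8}$$

Next, take a singular value decomposition $w=\sum_{i\le r}\sigma_if_i\otimes g_i$ in the norm $[\cdot]_\beta$. By Cauchy–Schwarz, for every $l$,
$$2^{\beta l}\sum_{|s|=l}\|P_{s_1}f_i\|\,\|P_{s_2}g_i\|\le[f_i]_\beta[g_i]_\beta=1.$$
Also $\sum_i\sigma_i\le\sqrt r\,[w]_\beta$. Alternatively, Cauchy–Schwarz can be applied directly to the $l+1$ shapes with $|s|=l$. The two bounds give
$$\sum_{|s|=l}\|w_s\|\le2^{-\beta l}\sqrt{\min\{r,l+1\}}\ [w]_\beta .$$

Multiply by $2^{l/2}$ and sum, using $\beta=0$ for $l\le h$ and $\beta=\gamma$ for $l>h$. Since $\gamma>1/2$,
$$\|w\|_{\mathcal B}\le C\sqrt{N\min\{r,h\}}\,\big(\|w\|+N^{-\gamma}[w]_\gamma\big).$$
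Now (8) completes the proof. ∎

### B.2 Construction of the sensors

We prove Proposition 1. All constants below are absolute. Since $\|w\|\le\|w\|_{\mathcal B}$, we may assume that $n$ is large. For an integer $k$, put
$$\Gamma=k^9,\qquad L=3\log\Gamma,\qquad k_0=k-\lceil3\log_2k\rceil,\qquad\rho=L/k^3.$$
Choose $k$ maximal with $8L2^k\le n$. Then $L2^k\asymp n$ and $L\asymp\log\log n$.

**Candidate locations.** Let $\mathcal V$ be the span of the Haar functions with $|s|\le k$. Its dimension $m$ is at most $2(k+1)2^k$, and the squares of its orthonormal Haar basis sum to $m$ at every point.

Draw a set $Z$ of $k^32^k$ independent uniform points in $[0,1)^2$. By the matrix Chernoff bound [20, Theorem 1.1], the inequality
$$\|f\|^2\le\frac2{|Z|}\sum_{z\in Z}f(z)^2\qquad(f\in\mathcal V)\tag{9}$$
fails with probability at most $m\exp(-|Z|/(8m))$. By the scalar Chernoff bound, the probability that some cell of area $2^{-k}$ contains more than $2k^3$ points is at most $(k+1)2^ke^{-k^3/3}$. Both probabilities tend to zero, so we fix a set $Z$ for which neither event occurs.

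A *tile* is a cell whose shape satisfies $k_0\le|s|\le k$. There are at most $(k+1)^2\le\Gamma$ such shapes, and each tile contains at most $4k^6$ points of $Z$. Two points of $Z$ are *neighbors* if they share a tile. Every point is its own neighbor and has at most $\Gamma$ neighbors.

For a vector $b$ indexed by tiles, let $b_s$ be its block of shape $s$. Let $a_z$ be the indicator vector of the tiles containing $z$. Define
$$f_b(z)=\langle b,a_z\rangle,\qquad\|b\|_*=\sum_s|b_s|_2 .$$
Then $f_b\in\mathcal V$.

**A potential.** Put $p=2\log\Gamma$ and
$$\Psi(\xi)=\tfrac12\Big(\sum_s|\xi_s|_2^p\Big)^{2/p}.$$
The gradient $\nabla\Psi(\xi)$ vanishes on every tile where $\xi$ does. We use three further properties:

- **(P1)** $\Psi(\xi\pm a_z)\le\Psi(\xi)\pm\langle\nabla\Psi(\xi),a_z\rangle+L$.
- **(P2)** $\Psi(\xi+\xi')\le\Psi(\xi)+\Psi(\xi')$ if $\xi$ and $\xi'$ have disjoint supports.
- **(P3)** $\langle b,\xi\rangle\le\|b\|_*\sqrt{2\Psi(\xi)}$.

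For (P1), the second derivative of $\Psi$ at $\xi\neq0$ in direction $\eta$ is at most
$$(p-1)(2\Psi(\xi))^{1-p/2}\sum_s|\xi_s|_2^{p-2}|\eta_s|_2^2\le2(p-1)\Psi(\eta),$$
by Hölder's inequality. Taylor's formula then applies, with remainder at most $(p-1)\Psi(a_z)\le\frac p2\Gamma^{2/p}\le L$. Property (P2) is the triangle inequality in $\ell^{p/2}$. Property (P3) follows from $\max_s|\xi_s|_2\le\sqrt{2\Psi(\xi)}$.

**Local descriptions of level sets.** Call two points *linked* if they have a common neighbor. A *pattern* $\pi$ is a nonempty finite multiset of signed points $(z,\pm)$, with $z\in Z$, that is connected under linking. Its size $|\pi|$ counts multiplicity. Let $U_\pi$ be the set of neighbors of its points, and put
$$\xi_\pi=\sum_{(z,\pm)\in\pi}\pm a_z,\qquad A_\pi=\{z\in Z:\langle\nabla\Psi(\xi_\pi),a_z\rangle\ge5L\}.$$
The support property of the gradient gives $A_\pi\subset U_\pi$.

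Any finite multiset of signed points splits into connected components. These are patterns whose sets $U_\pi$ are disjoint and whose vectors $\xi_\pi$ have disjoint supports.

**Lemma 3.** *For every $b$ and every $\theta>0$, there is a family of patterns with disjoint sets $U_\pi$ such that*
$$\{z\in Z:f_b(z)\ge2\theta\}\subset\bigcup_\pi A_\pi\subset\{z\in Z:f_b(z)>\theta\},\qquad\sum_\pi|\pi|\le\frac{120L\|b\|_*^2}{\theta^2}.$$

*Proof.* Start with the empty multiset. At each stage, let $A$ be the union of the sets $A_\pi$ over its components. Perform one of the following steps for as long as either is available:

- If $f_b(z)\ge2\theta$ and $z\notin A$, add $(z,+)$.
- If $f_b(z)\le\theta$ and $z\in A$, add $(z,-)$.

Both inclusions hold when the process stops, so it suffices to bound the number of steps.

Let $\Phi=\sum_\pi\Psi(\xi_\pi)$, summed over the current components. The added point $z$ lies in $U_\pi$ for at most one component $\pi$; if there is none, take $\xi_\pi=0$. The quantity $\langle\nabla\Psi(\xi_\pi),a_z\rangle$ is below $5L$ in a positive step and at least $5L$ in a negative step.

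The support of $\xi_\pi\pm a_z$ is disjoint from those of the other components. By (P2), any merging caused by $z$ cannot increase $\Phi$. By (P1), a positive step therefore raises $\Phi$ by at most $6L$, and a negative step lowers it by at least $4L$. After $m_+$ positive and $m_-$ negative steps,
$$0\le\Phi\le6Lm_+-4Lm_-,$$
so $m_-\le\frac32m_+$.

Let $b^\pi$ be the restriction of $b$ to the support of $\xi_\pi$. Minkowski's inequality gives $\sum_\pi\|b^\pi\|_*^2\le\|b\|_*^2$. By (P3) and Cauchy–Schwarz,
$$\tfrac12\theta m_+\le2\theta m_+-\theta m_-\le\sum_\pi\langle b^\pi,\xi_\pi\rangle\le\|b\|_*\sqrt{2\Phi}\le\|b\|_*\sqrt{12Lm_+}.$$
Hence $m_+\le48L\|b\|_*^2/\theta^2$, and the total number of steps is at most $\frac52m_+$. ∎

**Thinning the candidates.** Because patterns are conn, a subset of $Z$ can represent all of them at cost $O(L)$ per element.

**Lemma 4.** *There is $X\subset Z$ such that every cell of area $2^{-k}$ contains at most $8L$ points of $X$, and every pattern satisfies*
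$$\rho|A_\pi|\le2|X\cap A_\pi|+8L|\pi|.$$

*Proof.* Keep each point of $Z$ independently with probability $\rho$. Associate a bad event with the failure of each requirement. Give it size $1$ for a cell and size $|\pi|$ for a pattern. Patterns larger than $|Z|$ cannot fail, so only finitely many events matter.

For a binomial variable $R$ of mean $\mu$, exponential moments give
$$\Pr(R\le\mu/2-t)\le e^{-t},\qquad\Pr(R\ge t)\le e^{(e-1)\mu-t}.$$
The mean count in a cell is at most $2L$. Thus every bad event of size $j$ has probability at most $e^{-4Lj}=\Gamma^{-12j}$. It depends on at most $j\Gamma$ points, namely those in the cell or in $U_\pi$.

Fix $z$, and count the patterns of size $j$ with $z\in U_\pi$. Each has a spanning tree rooted at a neighbor of $z$. There are at most $4^j$ rooted plane trees and $2^j$ choices of signs. The root has at most $\Gamma$ positions, and each further vertex has at most $\Gamma^2$. Including cells, at most $2\Gamma^{3j}$ events of size $j$ depend on $z$.

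The local lemma [21, Lemma 5.1.1] states that all bad events can be avoided if there are numbers $x_E\in(0,1)$ with
$$\Pr(E)\le x_E\prod_{E'}(1-x_{E'}),$$
where the product runs over the other events that share a variable with $E$.

Take $x_E=\Gamma^{-6j}$ for an event of size $j$. The numbers $x_{E'}$ in its product sum to at most $j\Gamma\sum_{j'\ge1}2\Gamma^{-3j'}\le j$. The right side is therefore at least $\Gamma^{-6j}e^{-2j}\ge\Gamma^{-12j}$. ∎

Fix this $X$, and note that $|X|\le8L2^k\le n$. Apply Lemma 3 to $b$ and to $-b$, and sum Lemma 4 over the resulting patterns. For all $b$ and $\theta>0$, we obtain
$$\rho\,\#\{z\in Z:|f_b(z)|\ge2\theta\}\le2\,\#\{z\in X:|f_b(z)|>\theta\}+\frac{CL^2\|b\|_*^2}{\theta^2}.\tag{10}$$

**Summing over amplitudes.** For $\theta\in2^{\mathbb Z}$, let $b^\theta$ retain the entries of $b$ whose absolute values lie in $(\theta/(2\Gamma),\Gamma\theta]$. Let $Z_\theta$ consist of the points of $Z$ in a tile whose entry exceeds $\Gamma\theta$ in absolute value.

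On $Z\setminus Z_\theta$ we have $|f_b-f_{b^\theta}|\le\theta/2$. Applying (10) to $b^\theta$ gives
$$\rho\,\#\{z\in Z:|f_b(z)|\ge3\theta\}\le2\,\#\{z\in X:|f_b(z)|>\theta/2\}+3|Z_\theta|+\frac{CL^2\|b^\theta\|_*^2}{\theta^2}.\tag{11}$$

Each tile holds at most $\Gamma$ points, so
$$\sum_\theta\theta^2|Z_\theta|\le\frac43\Gamma\cdot\frac{|b|_2^2}{\Gamma^2}\le\|b\|_*^2 .$$
Each entry is retained for at most $CL$ values of $\theta$. Minkowski's inequality therefore gives $\sum_\theta\|b^\theta\|_*^2\le CL\|b\|_*^2$.

Multiply (11) by $\theta^2$ and sum over $\theta$. The two counts become sums of squares, up to absolute factors:
$$\rho\sum_{z\in Z}f_b(z)^2\le C\sum_{z\in X}f_b(z)^2+CL^3\|b\|_*^2 .$$
Since $\rho|Z|=L2^k\asymp n$, inequality (9) now yields
$$\|f_b\|\le C\Big(\frac1n\sum_{z\in X}f_b(z)^2\Big)^{1/2}+CL2^{-k/2}\|b\|_*.\tag{12}$$

**Passing to continuous fields.** Let $w$ be continuous with $\|w\|_{\mathcal B}<\infty$. Split it as
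$$f=\sum_{|s|\le k}w_s,\qquad g=w-f.$$

A component with $k_0\le|s|\le k$ is constant on the tiles of its own shape. A component with $|s|<k_0$ is constant on the tiles of shape $(k_0-s_2,s_2)$. There are at most $k^2$ components of the second kind, and they are orthogonal. Hence $f=f_b$ for a vector $b$ with
$$\|b\|_*\le\|w\|_{\mathcal B}+2^{k_0/2}k\|w\|\le\|w\|_{\mathcal B}+2^{k/2}k^{-1/2}\|w\|.$$

For $|s|>k$, every cell of shape $s$ lies in a cell of area $2^{-k}$, so it contains at most $8L$ sensors. The triangle inequality over these shapes gives
$$\|g\|\le2^{-k/2}\|w\|_{\mathcal B},\qquad\Big(\sum_{z\in X}g(z)^2\Big)^{1/2}\le\sqrt{8L}\,\|w\|_{\mathcal B}.$$

Substituting these bounds into (12), we find
$$\|w\|\le C\Big(\frac1n\sum_{z\in X}w(z)^2\Big)^{1/2}+CL2^{-k/2}\|w\|_{\mathcal B}+CLk^{-1/2}\|w\|.$$
For large $k$, the last term is at most $\|w\|/2$ and can be absorbed on the left. Moreover,
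$$L2^{-k/2}\asymp\sqrt{(\log\log n)^3/n}.$$
Finally, add arbitrary sensors until there are exactly $n$. This can only increase the first term. Proposition 1 follows. ∎
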